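# Optional Pólya tree and singular distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Pólya tree on a fixed dyadic partition is weakly consistent at every distribution. We show that the optional Pólya tree of Wong and Ma loses this property by letting the data choose the splitting variables, and we determine when this happens. Let the data lie on a $d$-dimensional piecewise analytic manifold in the $p$-dimensional cube, $d<p$, and let $r(S)$ be the dimension of its projection on the coordinates in $S$. The posterior is consistent for all such distributions with a given $r$ if and only if $r(S)/|S|>d/p$ for every nonempty proper subset $S$. A coordinate that belongs to no minimizer of this ratio is split a bounded number of times on average, however large the sample. Recording one variable twice is enough to cause this. An arbitrarily sparse sequence of forced splits restores consistency.

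## 1. Introduction

Freedman [9] and Fabius [8] showed that tail-free priors have a strong frequentist property: their posteriors converge weakly to the sampling distribution, whatever that distribution is (see [11], Chapter 6). In particular, a Pólya tree on a fixed dyadic partition recovers a singular distribution even when the prior is supported on densities.

Wong and Ma [16] added two ingredients to the Pólya tree. A region may stop splitting, and a region that splits chooses its splitting variable at random. The second ingredient lets the posterior learn the partition, and was motivated by high-dimensional data. They proved weak consistency at every bounded density. High-dimensional data, however, often satisfy constraints: one column is a function of some others, or the same quantity is recorded twice. It is natural to ask whether the optional Pólya tree remains consistent for such data. The usual theory is silent, because every Kullback–Leibler divergence involved is infinite.

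The answer depends on which variables enter which constraints. The following heuristic shows why. Suppose the first two columns are equal. Splitting both of them halves the number of observations in a region and divides its volume by four, so it doubles the fitted density at every observation. Splitting a third variable with a smooth density also halves the number of observations, but soon gains almost nothing. A sample can be halved only about $\log_2 n$ times. Each further split of the third variable therefore costs a factor of about $2^n$ in likelihood, and the posterior declines to make it.

A proof must deal with the fact that the posterior partition descends to regions holding a few observations each, where counts are poor estimates of probabilities. Moreover, the log marginal likelihood is of order $n\log n$, and we need it to within $O(n)$ over all competing partitions. Our method is to order the sample along a partition and to bound the weight of the partition by the chance that consecutive observations in a random ordering are equally close.

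Section 2 proves this bound for a general class of singular distributions. Section 3 turns it into statements about the random measure, and shows that the free choice of splitting variable is the only source of trouble. Section 4 gives the necessary and sufficient condition for data on a manifold and describes the failure. Section 5 records what remains open.

Several lines of earlier work are related to this one. Early stopping in Pólya trees is due to Hutter [12]. Castillo and Randrianarisoa [5] obtained rates for optional Pólya trees at Hölder densities on an interval, and Liu and Wong [14] obtained rates for related multivariate partition priors. Awaya and Ma [1] identified the partitions selected by the posterior when the depth is bounded. Mixtures of tail-free priors were shown to be capable of inconsistency by Freedman and Diaconis [10], and Linero [13] gives a recent example with a Dirichlet concentration parameter. Those examples do not involve a choice of coordinates. Loaiza-Ganem et al. [15] constructed sequences of densities whose likelihood diverges on manifold data and which converge to a wrong law on the manifold. Here the wrong limit comes from a standard posterior with full support, and it may give no mass to a set that carries the data. Positive results for Gaussian mixtures near a manifold are in [2]. The combinatorial facts we use are standard in matroid theory [6, 7].

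## 2. The posterior partition

Let $\Omega=[0,1)^p$ with Lebesgue measure $\mu$. Coordinates are written $x^j$, and $x^S=(x^j)_{j\in S}$. A *region* is a half-open dyadic rectangle $A$. If its sides are $2^{-k_1},\dots,2^{-k_p}$, we call $k(A)=(k_1,\dots,k_p)$ its *shape* and the $\ell^1$ norm $|k(A)|$ its *level*. Logarithms are to base 2.

Under the prior, a region $A$ is stopped with probability $\rho(A)$, and the random measure $Q$ is then uniform on $A$. Otherwise a coordinate $j$ is selected with probability $\lambda_j(A)$ and $A$ is bisected along it. The lower half receives a fraction $\theta\sim\mathrm{Beta}(\alpha^j(A),\alpha^j(A))$ of the mass. We assume that for some $0<\delta\le 1/2$ and $\Gamma\ge1$,

$$
\rho(A)\ge\delta,\qquad \delta\,\Gamma^{-|k(A)|}\le 1-\rho(A)\le\Gamma^{-|k(A)|},\qquad \lambda_j(A)\ge\delta,\qquad \delta\le\alpha^j(A)\le 1/\delta. \tag{2.1}
$$

The case $\Gamma=1$ contains the default prior of [16], which has $\rho=\alpha=1/2$ and $\lambda_j=1/p$. The case $\Gamma>1$ is the depth penalty of [5], without truncation. Put

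$$
N=n\quad\text{if }\Gamma=1,\qquad N=n/\log n\quad\text{if }\Gamma>1 .
$$

Let $X_1,X_2,\dots$ be independent with law $Q_0$, whose one-dimensional marginals have no atoms. Let $n(A)$ count the points among $X_1,\dots,X_n$ that lie in $A$. The posterior is given by Bayes' formula with density $Q(A)/\mu(A)$ on each stopped region $A$, and is the one computed in [16], Theorem 3. We write $E_n$ for posterior expectation and $\Phi$ for the marginal likelihood.

**Definition 1.** The posterior is *consistent* at $Q_0$ if, with probability 1, the posterior probability of every weak neighborhood of $Q_0$ tends to 1. It is *inconsistent* at $Q_0$ if, with probability 1, this fails along every subsequence.

Let $T$ be the tree obtained from the random recursive partition by deleting all splits of regions with at most one observation. No two observations share a coordinate value, so $T$ has finitely many possible values. Let $\pi(T)$ be its prior probability, $m$ its number of splits, and $A_i$ the leaf containing $X_i$.

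For a split region whose halves contain $n_0$ and $n_1$ observations, let $\beta_A=\binom{n(A)}{n_0}E\,\theta^{n_0}(1-\theta)^{n_1}$. The deleted splits integrate out because $E(2\theta)=1$. Hence $T$ has posterior probability $w(T)/\Phi$, where

$$
w(T)=\pi(T)\,F(T)\prod_{A\text{ split}}2^{n(A)}\beta_A,\qquad F(T)=\frac1{n!}\prod_{A\text{ leaf}}n(A)!. \tag{2.2}
$$

The same formula gives the contribution to $\Phi$ of any single finite recursive partition.

By Stirling's formula, $\beta_A$ is within constant factors of $(1+\min(n_0,n_1))^{\alpha-1}n(A)^{-\alpha}$. Thus

$$
c\,n(A)^{-1/\delta}\le\beta_A\le C\,n(A)^{-\delta}. \tag{2.3}
$$

When one half is empty, we need a bound without a constant:

$$
2\beta_A=\prod_{i=1}^{n(A)-1}\frac{\alpha+i}{2\alpha+i}\le\prod_{i=1}^{n(A)-1}e^{-\delta/(2i)}\le n(A)^{-\delta/2}. \tag{2.4}
$$

Finally, a multinomial probability is at most 1, so

$$
F(T)\ge\prod_{A\text{ leaf}}\bigl(n(A)/n\bigr)^{n(A)}\ge(\text{number of occupied leaves})^{-n}. \tag{2.5}
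$$

We impose two conditions on $Q_0$, in terms of a number $0<\kappa<1$.

**(A)** For every region $A$ and every $x\in A$,
$$Q_0(A)\le W(x)\,2^{-\kappa|k(A)|-\Delta(k(A))}.$$
Here $W\ge1$ and $\int\log W\,dQ_0<\infty$, while $\Delta\ge0$, $\Delta(0)=0$ and $|\Delta(k)-\Delta(k')|\le|k-k'|$.

**(B)** There are a nonempty set $S$ of coordinates and a constant $D$ such that, for each $l\ge0$, the law of $X_1^S$ charges at most $D2^{\kappa|S|l}$ dyadic cubes of side $2^{-l}$.

Thus mass decays by a factor of at least $2^{-\kappa}$ per split, this rate is attained by splitting the coordinates in $S$, and $\Delta$ measures the inefficiency of a shape. Define

$$
L=\sum_{A\text{ split in }T}\log n(A),\qquad R=n+\sum_{i=1}^n\log W(X_i),
$$

$$
H=\frac{nm}{N}+L+\sum_{i=1}^n\Delta(k(A_i))+\Bigl|\kappa\sum_{i=1}^n|k(A_i)|-n\log N\Bigr|.
$$

Note that $m\le L$, since each split region of $T$ contains at least two observations.

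**Theorem 1.** *Assume (2.1), (A) and (B). There is a constant $C$, depending only on $p,\delta,\Gamma,\kappa$ and $D$, such that for every $n\ge2$, with probability at least $1-2^{-n}$,*

$$
\bigl|\log\Phi-(\kappa^{-1}-1)\,n\log N\bigr|\le CR\qquad\text{and}\qquad E_nH\le CR .
$$

*For a given $n$, condition (B) is needed only for those $l$ with $2^{\kappa|S|l}\le n$.*

**Proof.** Put $\gamma=\kappa^{-1}-1$. There are four steps.

*1. A lower bound for $\Phi$.* Let $s=|S|$ and $\ell=\lfloor(\log N)/(\kappa s)\rfloor$. Take the coordinates of $S$ in cyclic order, split every occupied region of level less than $s\ell$, and stop all other regions. An occupied region of level $l\le s\ell$ contains one of level $s\lceil l/s\rceil$. By (B), the number of occupied regions of level $l$ is therefore at most

$$
C2^{\kappa l}\le CN2^{-\kappa(s\ell-l)}.
$$

The partition has at most $CN$ regions, each of level at most $C\log n$. By (2.1) and the definition of $N$, its prior probability is at least $2^{-Cn}$. The Cauchy–Schwarz inequality at each level gives

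$$
\sum_{A\text{ split}}\log n(A)\le2\sum_{A\text{ split}}\sqrt{n(A)}\le C\sum_{l<s\ell}\bigl(nN2^{-\kappa(s\ell-l)}\bigr)^{1/2}\le Cn .
$$

Hence $\prod\beta_A\ge2^{-Cn}$ by (2.3). Also $F\ge(CN)^{-n}$ by (2.5), and $\prod2^{n(A)}=2^{ns\ell}\ge(2^{-s}N^{1/\kappa})^n$. Formula (2.2) now gives

$$
\Phi\ge2^{-Cn}N^{\gamma n}. \tag{2.6}
$$

*2. Consecutive observations.* Fix $T$. List the observations as $X_{\sigma(1)},\dots,X_{\sigma(n)}$ by reading the leaves from left to right, in any order within a leaf. For $1\le t<n$, let $v^t$ be the shape of the smallest node of $T$ containing both $X_{\sigma(t)}$ and $X_{\sigma(t+1)}$. Put $v^0=v^n=0$. The sequence $v$ does not depend on the order chosen within the leaves.

A depth-first tour of $T$ has $4m$ steps and visits these nodes in order. Therefore

$$
\|v\|:=\sum_{t=1}^{n-1}|v^t-v^{t-1}|\le4m .
$$

Let $m_b$ be the number of splits with both halves occupied, so that $m_b\le\min(m,n)$. In a split region $A$, the number of consecutive pairs lying in a common half is $n(A)-2$ if both halves are occupied, and $n(A)-1$ otherwise. Thus

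$$
\sum_t|v^t|=\sum_{A\text{ split}}n(A)-m-m_b=\sum_i|k(A_i)|-m-m_b .
$$

Since $v^t\le k(A_{\sigma(t)})$ coordinatewise, it follows that

$$
\sum_{t=1}^n|k(A_{\sigma(t)})-v^t|\le2m. \tag{2.7}
$$

Apply (2.3) to the $m_b$ splits with both halves occupied, and (2.4) to the others. Then (2.2) becomes

$$
w(T)=\pi(T)F(T)\,2^{\sum_t|v^t|}\,2^{m_b}\prod_{A\text{ split}}(2\beta_A)\le\pi(T)F(T)\,2^{\sum_t|v^t|-\delta L/2+Cn}. \tag{2.8}
$$

*3. A bound for all sequences of shapes.* Let $v=(v^1,\dots,v^{n-1})$ now be arbitrary. Let $U(v)$ be the fraction of permutations $\sigma$ for which $X_{\sigma(t)}$ and $X_{\sigma(t+1)}$ lie in a common region of shape $v^t$ for every $t$. Use exchangeability, then integrate out $X_n,X_{n-1},\dots,X_2$ in turn with (A). This gives

$$
E\Bigl[U(v)\Big/\prod_iW(X_i)\Bigr]\le\prod_t2^{-\kappa|v^t|-\Delta(v^t)} .
$$

Put $\varepsilon=\delta/(16(1+2\gamma))$. Summing over increments shows that $\sum_v2^{-\varepsilon\|v\|}\le C^n$. Apply Markov's inequality to

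$$
\sum_v2^{-\varepsilon\|v\|}\,U(v)\prod_t2^{\kappa|v^t|+\Delta(v^t)}\Big/\prod_iW(X_i).
$$

We find that, with probability at least $1-2^{-n}$, every $v$ satisfies

$$
\log U(v)\le-\sum_t\bigl(\kappa|v^t|+\Delta(v^t)\bigr)+\varepsilon\|v\|+CR .
$$

We work on this event.

For the sequence $v$ attached to $T$, all $\prod n(A)!$ orderings of Step 2 are counted by $U(v)$. Hence $F(T)\le U(v)$. Writing $z=\kappa\sum_t|v^t|-n\log N$ and $\Delta_T=\sum_t\Delta(v^t)$, we obtain

$$
\log F(T)\le-n\log N-z-\Delta_T+4\varepsilon m+CR. \tag{2.9}
$$

Comparison with (2.5) bounds the depth of the tree:

$$
z_+\le n\Lambda+4\varepsilon m+CR,\qquad\Lambda=\log_+\frac{\min(n,m+1)}{N}. \tag{2.10}
$$

*4. Summation over trees.* Substituting (2.9) in (2.8) gives

$$
\log w(T)\le\log\pi(T)+\gamma n\log N+\gamma z-\Delta_T-\delta L/2+4\varepsilon m+CR .
$$

Write $z=2z_+-|z|$, and use (2.10), the inequality $m\le L$ and the choice of $\varepsilon$. Then

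$$
w(T)\le\pi(T)\,N^{\gamma n}\,2^{CR+2\gamma n\Lambda-\gamma|z|-\Delta_T-\delta L/4}. \tag{2.11}
$$

We claim that for some $c>0$,

$$
\sum_T\pi(T)\,2^{2\gamma n\Lambda+cnm/N-\delta L/8}\le2^{Cn}. \tag{2.12}
$$

If $\Gamma=1$, this holds because $\Lambda=0$ and $nm/N=m\le L$.

Suppose $\Gamma>1$ and put $\tau=\log\Gamma$. There are at most $(4p)^m$ trees with $m$ splits. In each, the levels of the split regions sum to at least $\sum_{i\le m}\lfloor\log i\rfloor\ge m\log m-3m$. These trees therefore have total prior probability at most $(C/m)^{\tau m}$. Since $nm/N=m\log n$,

$$
\sum_T\pi(T)\,2^{(\tau/2)nm/N}\le1+\sum_{m\ge1}\bigl(C\sqrt n/m\bigr)^{\tau m}\le2^{Cn}.
$$

Also $2\gamma\Lambda\le2\gamma\log(1+m/N)\le C+(\tau/4)m/N$. This proves (2.12).

By (2.7), $H\le nm/N+5L+\Delta_T+|z|$. So (2.11) and (2.12) give, for some $c'>0$,

$$
\Phi\cdot E_n2^{c'H}=\sum_Tw(T)\,2^{c'H}\le N^{\gamma n}2^{CR}.
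$$

Both assertions follow from this bound, (2.6) and Jensen's inequality. ∎

By the Borel–Cantelli lemma and the strong law, with probability 1,

$$
E_nH\le C_0n\quad\text{for all large }n,\qquad C_0=C\Bigl(2+\int\log W\,dQ_0\Bigr). \tag{2.13}
$$

## 3. What the posterior learns

We begin with two facts that do not require (A) or (B).

First, given $T$ and the data, the splitting fractions in $T$ are independent Beta variables. Put $b=1+1/\delta$. The fraction passed from $A$ to a half $A'$ has second moment

$$
\frac{(n(A')+\alpha)(n(A')+\alpha+1)}{(n(A)+2\alpha)(n(A)+2\alpha+1)}\le\Bigl(\frac{n(A')+b}{n(A)+b}\Bigr)^2 .
$$

Multiplying along a branch, we get for each node $A$ of $T$

$$
E_n[Q(A)^2\mid T]\le q_A^2,\qquad q_A=(n(A)+b)/n. \tag{3.1}
$$

Let $T'$ be a pruning of $T$, determined by $T$ and the data, with $m'$ leaves. Summing over these leaves, (3.1) gives $E_n[\sum(Q(A)-q_A)^2/q_A\mid T]\le2\sum q_A-2=2bm'/n$. By the Cauchy–Schwarz inequality if $m'\le n$, and trivially otherwise,

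$$
E_n\Bigl[\sum_{A\text{ leaf of }T'}|Q(A)-n(A)/n|\;\Big|\;T\Bigr]\le C\sqrt{m'/n}. \tag{3.2}
$$

Second, suppose that $Q_0(A)>0$ and that $Q_0$ is not uniform on $A$. Then, with probability 1,

$$
\text{the posterior probability that }A\text{ is a stopped region tends to }0. \tag{3.3}
$$

To see this, choose a finite recursive partition of $A$, of positive prior probability, on which $Q_0(\cdot\mid A)$ and $\mu(\cdot\mid A)$ differ. By (2.2), (2.3) and (2.5), its Bayes factor against stopping at $A$ is at least $cn^{-C}2^{n(A)K_n}$. Here $K_n$ is the Kullback–Leibler divergence of the empirical cell frequencies from the uniform ones, and it has a positive limit.

Call $\varphi$ a *test function* if it is bounded by 1 and has Lipschitz constant at most 1. Consistency follows once $E_n|\int\varphi\,dQ-\int\varphi\,dQ_0|\to0$ for all test functions.

Our first result shows that optional stopping alone is harmless. It covers $p=1$ and the cyclic rule of [16], Example 5. Forced splits are a familiar device in the theory of random forests; see, for example, [4].

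**Theorem 2.** *Modify (2.1) by prescribing, for each $j$, an infinite set of levels at which $\lambda_j(A)=1$. Then the posterior is consistent at every $Q_0$ with atomless marginals.*

**Proof.** The proofs of (3.2) and (3.3) are unchanged. Given $\eta>0$, there is a level $l$ at which every attainable region has diameter at most $\eta$. Prune $T$ at level $l$. Only finitely many regions can occur as leaves, so by (3.2) and the strong law the posterior mean of $\sum|Q(A)-Q_0(A)|$ over the leaves tends to 0.

For large $n$, a leaf of level less than $l$ with $Q_0(A)>0$ contains two observations and so is a stopped region. By (3.3), with posterior probability tending to 1, both $Q$ and $Q_0$ are uniform on every such leaf. Hence $\limsup E_n|\int\varphi\,dQ-\int\varphi\,dQ_0|\le\eta$ for every test function. ∎

We now return to the prior (2.1). Let $k(x)$ be the shape of the stopped region containing $x$.

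**Theorem 3.** *Assume (2.1), (A) and (B), and let $a>0$.*

*(i) Let $\psi$ be a nondecreasing function of the shape, with Lipschitz constant at most 1, $\psi(0)=0$ and $a\psi\le\Delta$. On the event of Theorem 1,*
$$E_n\int\psi(k(x))\,Q(dx)\le C(1+a^{-1})R/n .$$

*(ii) Suppose $\Delta(k)\ge a(\max_ik_i-k_j)$ for all $k$ and all $j\in S$. Then the posterior of the law of $x^S$ is consistent.*

**Proof.** (i) The integral is the sum, over all split regions $A$, of $Q(A)$ times the increase in $\psi$ caused by the split. For a split belonging to $T$, (3.1) gives $E_n[Q(A)\mid T]\le(1+b)n(A)/n$. These splits contribute at most

$$
\frac{1+b}{n}\,E_n\sum_i\psi(k(A_i))\le\frac{1+b}{an}\,E_nH .
$$

In a region with at most one observation, the posterior stopping probability equals $\rho(A)\ge\delta$. The expected mass that is split at least $i$ times below $T$ is thus at most $(1-\delta)^i$. The remaining splits contribute at most $1/\delta$.

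(ii) Fix $M\ge2$. Let $T^M$ be $T$ with the splits of regions holding fewer than $M$ observations deleted, and let $A_i^M$ be its leaf containing $X_i$. For $j\in S$,

$$
k_j(A_i^M)\ge|k(A_i)|/p-\Delta(k(A_i))/a-|k(A_i)-k(A_i^M)| .
$$

The two subtracted terms, summed over $i$, are at most $H/a+Mm$. By (2.13), their average has bounded posterior mean.

Condition (B) makes $Q_0$ singular, so (3.3) applies to every region of positive mass. Hence, for each $l$, the posterior expected fraction of indices with $|k(A_i)|\le l$ tends to 0. Writing $\operatorname{diam}_S$ for the diameter in the coordinates $S$, we conclude by Markov's inequality that

$$
E_n\,\frac1n\sum_i\operatorname{diam}_S(A_i^M)\longrightarrow0. \tag{3.4}
$$

If $\varphi$ is a test function of $x^S$, then

$$
\Bigl|\int\varphi\,dQ-\frac1n\sum_i\varphi(X_i)\Bigr|\le\sum_{A\text{ leaf of }T^M}|Q(A)-n(A)/n|+\frac1n\sum_i\operatorname{diam}_S(A_i^M).
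$$

The tree $T^M$ has at most $1+L/\log M$ leaves. By (3.2), (2.13) and (3.4), the posterior mean of the right side has upper limit at most $C(C_0/\log M)^{1/2}$. Let $M\to\infty$. ∎

Part (i) leads to inconsistency as follows. Let $\chi_l(t)$ be $+1$ or $-1$ according as the $l$th binary digit of $t$ is 0 or 1. The function $\chi_l(x^j)$ is $Q_0$-almost everywhere continuous, and it integrates to zero over any stopped region with $k_j<l$. So the posterior is inconsistent whenever, for some $j$ and $l$, with probability 1,

$$
\limsup_nE_nQ\{x:k_j(x)\ge l\}<\Bigl|\int\chi_l(x^j)\,Q_0(dx)\Bigr|. \tag{3.5}
$$

**Example 1** (Two Cantor distributions). Let $p=2$. The binary digits of $x^1$ at positions divisible by 3, and those of $x^2$ at even positions, are independent fair coin tosses. All other digits are 0. Then $Q_0(A)\le4\cdot2^{-|k|/3-k_2/6}$, and (B) holds with $S=\{1\}$ and $\kappa=1/3$. By Theorem 3(i), the left side of (3.5) is at most $C/l$ for $j=2$. The right side equals 1 for odd $l$. The posterior is inconsistent.

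## 4. Data on a manifold

### 4.1. The criterion

Let $1\le d<p$. Let $G:[0,1]^d\to[0,1]^p$ be real analytic on a neighborhood of the cube, with no constant coordinate and with a Jacobian of rank $d$ somewhere. Let $r(S)$ be the largest rank of the Jacobian of $G^S$. All these ranks are attained simultaneously outside a null set. Thus $r$ is the rank function of the rows of a $p\times d$ matrix.

Let $\mathcal Q(r)$ be the class of finite mixtures of laws of $G(Z)$, where each $G$ has rank function $r$ and each $Z$ has a bounded density. Define

$$
\kappa=\min_{S\ne\varnothing}\frac{r(S)}{|S|},\qquad\Delta(k)=\sum_{l\ge1}\bigl(r(S_l)-\kappa|S_l|\bigr),\qquad S_l=\{j:k_j\ge l\}. \tag{4.1}
$$

Call $S$ *densest* if it attains the minimum. The function $r(S)-\kappa|S|$ is nonnegative and submodular, so a union of densest sets is densest. Let $S^*$ be the largest densest set.

The Appendix shows that every $Q_0\in\mathcal Q(r)$ satisfies (A) with (4.1), and satisfies (B) for every densest $S$. Each nonempty $S_l$ that is not densest adds a fixed positive amount to $\Delta$. Hence, for some $a>0$,

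$$
\Delta(k)\ge a\sum_{j\notin S^*}k_j. \tag{4.2}
$$

If $S^*$ is the only densest set, the same reasoning gives

$$
\Delta(k)\ge a\bigl(\max_ik_i-k_j\bigr)\qquad\text{for }j\in S^*. \tag{4.3}
$$

**Theorem 4.** *Assume (2.1). The posterior is consistent at every $Q_0\in\mathcal Q(r)$ if and only if*

$$
\frac{r(S)}{|S|}>\frac dp\qquad\text{for every nonempty proper subset }S\text{ of }\{1,\dots,p\}. \tag{4.4}
$$

**Proof.** Condition (4.4) says that the full set is the only densest set. Sufficiency follows from (4.3) and Theorem 3(ii).

If (4.4) fails, choose a proper densest set $S$ and a coordinate $j\notin S$. Let $Y=G(Z)$, where $Z$ is uniform and $G$ is affine, with rank function $r$ and range in $[0,1/2)^p$. The law of $Y$ satisfies (A) with a constant $W$ (see the Appendix).

Let $\xi$ be uniform on $\{0,\dots,2^s-1\}$ and independent of $Y$. Replace $Y^j$ by $2^{-s}(\xi+Y^j)$, and call the resulting law $Q_0$. It belongs to $\mathcal Q(r)$. A region of shape $k$ prescribes $\min(k_j,s)$ digits of $\xi$ and confines $Y$ to a region of level $|k|-\min(k_j,s)$. Therefore

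$$
Q_0(A)\le W\,2^{-\kappa|k|-(1-\kappa)\min(k_j,s)} .
$$

The law of the coordinates in $S$ has not changed, so (B) holds with $D$ independent of $s$. Apply Theorem 3(i) with $\psi(k)=\min(k_j,s)$. For $l=s+1$, the left side of (3.5) is at most $C/s$, with $C$ independent of $s$. The right side equals 1 because $Y^j<1/2$. So the posterior is inconsistent when $s>C$. ∎

### 4.2. The nature of the failure

When some ratio in (4.4) is strictly less than $d/p$, no special construction is needed. In this case $S^*$ is a proper subset. Write $x=(u,y)$, where $u=x^{S^*}$, and let $\mu_y$ be Lebesgue measure in $y$.

**Theorem 5.** *Assume (2.1), and suppose $S^*$ is proper. For every $Q_0\in\mathcal Q(r)$, statements (i)–(iii) hold with probability 1.*

*(i) The coordinates in $S^*$ receive all but a bounded number of the splits:*
$$
E_n\Bigl|\frac1n\sum_i\sum_{j\in S^*}k_j(A_i)-\frac{\log N}{\kappa}\Bigr|=O(1),\qquad E_n\int\sum_{j\notin S^*}k_j(x)\,Q(dx)=O(1).
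$$

*(ii) Every weak limit point of the posterior mean $E_nQ$ on the closed cube is absolutely continuous with respect to the product of its $u$-marginal and $\mu_y$.*

*(iii) If $d-r(S^*)<p-|S^*|$, every such limit point is singular with respect to $Q_0$. In this case the posterior is inconsistent at every member of $\mathcal Q(r)$.*

*Moreover, for each $G$ with rank function $r$, the posterior is inconsistent at the law of $G(Z)$ for a set of continuous densities of $Z$ that is open and dense in the supremum norm.*

**Proof.** Part (i) follows from (2.13), (4.2) and Theorem 3(i).

For (ii), fix $l$ and keep only the stopped regions with $\sum_{j\notin S^*}k_j\le l$. Their contribution to $E_nQ$ has mass at least $1-C/l$. It has the form $\sum_V\nu_V\times\mu_y(\cdot\mid V)$, where $V$ runs over the finitely many dyadic cubes of side $2^{-l}$ in $y$. Weak limits preserve this form. Each limit point of $E_nQ$ therefore dominates a measure of this form with mass at least $1-C/l$, and its $u$-marginal dominates every $\nu_V$. Let $l\to\infty$.

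For (iii), extend a maximal independent set of rows in $S^*$ to a set $B$ of $d$ independent rows. By assumption, some $j\notin S^*$ is not in $B$. For each component $G$ of the mixture, take the image of the set where the Jacobian determinant of $G^B$ is nonzero. The union $\mathcal M$ of these images is $\sigma$-compact, and $Q_0(\mathcal M)=1$. By the inverse function theorem, $\mathcal M$ meets each line parallel to the $j$th axis in a countable set. By (ii) and Fubini's theorem, every limit point gives $\mathcal M$ mass zero.

For the last assertion, fix $j\notin S^*$ and put $e_l=\chi_l\circ G^j$. For densities $f$ of $Z$ with $\|f\|_\infty<K$, the Appendix shows that the second quantity in (i) has upper limit at most a constant $C_K$. By (3.5), the posterior is inconsistent on the open set

$$
\bigcup_{K,l}\Bigl\{f:\|f\|_\infty<K,\ \Bigl|\int e_lf\Bigr|>C_K/l\Bigr\}.
$$

To see that this set is dense, fix $f$ and $0<\eta<1/2$. Since $G^j(Z)$ has a density, $\int e_lf\to0$. Choose continuous functions $\varphi_l$ with $|\varphi_l|\le1$ and $\int|\varphi_l-e_l|f\to0$. Let $f_l$ be the density proportional to $f(1+\eta\varphi_l)$. Then $\int e_lf_l\to\eta$ and $\limsup\|f_l-f\|_\infty\le\eta\|f\|_\infty$. For large $l$, the density $f_l$ lies in the set, with $K=2\|f\|_\infty$. ∎

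One might hope that a depth penalty would help. Theorems 4 and 5 hold for every $\Gamma$, and for $\Gamma>1$ the exceptional distributions are very restricted.

**Theorem 6.** *Assume (2.1) with $\Gamma>1$. Suppose $S^*$ is proper and is the only densest set. Let $Q_0\in\mathcal Q(r)$ have $u$-marginal $\nu$. The posterior is consistent if $Q_0=\nu\times\mu_y$. It is inconsistent unless $Q_0$ has a density $g$ with respect to $\nu\times\mu_y$ with the following property: for $Q_0$-almost every $(u,y)$, the function $g(u,\cdot)$ is almost everywhere constant on some dyadic rectangle containing $y$.*

**Proof.** By Theorem 5(ii), we may assume that $g$ exists.

There are at most $2(8p)^m$ ways to choose a partition with $m$ splits and a union of its leaves. By Hoeffding's inequality and the Borel–Cantelli lemma, with probability 1,

$$
\sum_{A\text{ leaf}}|n(A)/n-Q_0(A)|\to0\quad\text{uniformly over partitions with at most }n/\sqrt{\log n}\text{ splits}. \tag{4.5}
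$$

By (2.13), $E_nm\le C_0n/\log n$, so $T$ is such a partition with posterior probability tending to 1. The leaves of $T$ with at most one observation have empirical mass at most $(m+1)/n$, and $Q$ is uniform on the other leaves. With (3.2), this shows that the total variation distance between $Q$ and

$$
Q_0^T=\sum_{A\text{ leaf}}Q_0(A)\,\mu(\cdot\mid A)
$$

tends to 0 in posterior mean.

Let $V_T(u,y)$ be the $y$-side of the leaf containing $(u,y)$, and let $g_T(u,y)$ be the average of $g(u,\cdot)$ over it. The measure $g_T\,d(\nu\times\mu_y)$ gives each leaf the mass $Q_0(A)$, and within a leaf it makes $y$ uniform and independent of $u$. It can thus be coupled with $Q_0^T$ by moving only $u$, within a leaf. By (4.3), (3.4) with $M=2$, and (4.5),

$$
E_n\sup_\varphi\Bigl|\int\varphi\,dQ-\int\varphi\,g_T\,d(\nu\times\mu_y)\Bigr|\to0, \tag{4.6}
$$

where the supremum is over test functions. If $g=1$, then $g_T=1$ and consistency follows.

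Now suppose that the posterior concentrates at $Q_0$ along a subsequence. For large $n$, the event $H\le2C_0n$ has posterior probability at least $1/2$. By (4.2), (4.5) and (4.6), we can choose partitions $T_1,T_2,\dots$ such that $g_{T_i}\,d(\nu\times\mu_y)\to Q_0$ weakly and

$$
\limsup_iQ_0\{V_{T_i}\text{ has level}>l\}\le C/l\qquad\text{for every }l. \tag{4.7}
$$

The $g_{T_i}$ are conditional expectations of $g$, so they are uniformly integrable. The convergence therefore extends to integrals of bounded measurable functions, in particular of $\arctan g$.

Let $\operatorname{cov}(u,V)$ be the covariance of $g(u,Y)$ and $\arctan g(u,Y)$ for $Y$ uniform on $V$. It is nonnegative, and it vanishes only if $g(u,\cdot)$ is almost everywhere constant on $V$. We have

$$
\int\operatorname{cov}(u,V_{T_i}(u,y))\,d(\nu\times\mu_y)=\int(g-g_{T_i})\arctan g\;d(\nu\times\mu_y)\to0 .
$$

Hence $\operatorname{cov}(u,V_{T_i})\to0$ in $Q_0$-probability. Only finitely many dyadic rectangles $V\ni y$ have level at most $l$. By (4.7), the minimum of $\operatorname{cov}(u,V)$ over them is zero outside a set of $Q_0$-probability at most $C/l$. Let $l\to\infty$. ∎

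### 4.3. Examples

**Example 2** (Curves and hypersurfaces). Condition (4.4) holds if $r(S)=\min(|S|,d)$. This covers every analytic curve with no constant coordinate, and every manifold in general position.

For a hypersurface, the rows of the Jacobian at a generic point satisfy one linear relation. The variables that appear in it form the only densest set. A single constraint is thus harmless if it involves every variable. If it leaves one variable out, the posterior is inconsistent for an open dense set of densities.

**Example 3** (A duplicated variable). Let $X=(Z_1,Z_1,Z_2)$, where $Z$ has a continuous density $f$. Without the second column, the default posterior is consistent by [16], Theorem 4. With it, $S^*=\{1,2\}$ and $\kappa=1/2$. The first two columns receive $2\log N+O(1)$ splits on average, and the third receives $O(1)$. The posterior is inconsistent for an open dense set of $f$.

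Suppose further that $\Gamma>1$ and that $f$ is continuously differentiable. The property in Theorem 6 forces $\partial f/\partial z_2=0$ on $\{f>0\}$, and hence everywhere. The posterior is then consistent if and only if $Z_2$ is uniform and independent of $Z_1$.

**Example 4** (One constraint hides another). Let

$$
X=\bigl(Z_1,\ Z_1,\ Z_2,\ Z_3,\ (Z_2+Z_3)/2\bigr),
$$

where $Z$ has any bounded density. If the duplicate column is removed, the last three variables form the only densest set. Their joint law is then estimated consistently, by Theorem 3(ii).

With the duplicate, $S^*=\{1,2\}$ and Theorem 5(iii) applies. Every limit point of the posterior mean gives probability zero to the relation $x^5=(x^3+x^4)/2$, which every observation satisfies.

There is also a finite-sample form. A stopped region with $k_5\le l$ gives conditional probability at most $2^{l+1}t$ to the set where the relation holds to within $t$. Take $l=\lceil\frac12\log(1/t)\rceil$, and note that $W$ is constant here. Theorem 3(i) shows that, for every $n\ge2$, with probability at least $1-2^{-n}$,

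$$
E_nQ\bigl\{|x^5-(x^3+x^4)/2|\le t\bigr\}\le\frac{C}{\log(1/t)}\qquad\text{for all }0<t\le\tfrac12. \tag{4.8}
$$

**Example 5** (Bounded densities near a manifold). The failure is not an artifact of evaluating the posterior on a Lebesgue null set. In Example 4, add independent noise, uniform on $[-\sigma,\sigma]^5$, modulo 1. The data now have a bounded density.

The noise does not increase the suprema of the marginal densities, so (A) holds with the same constant $W$. Condition (B) holds for $2^{-l}\ge\sigma$, with $D$ multiplied by 9. By the last sentence of Theorem 1, the bound (4.8) holds for all $2\le n\le1/\sigma$, with $C$ independent of $\sigma$. For fixed $t$, the true probability of the event in (4.8) tends to 1 as $\sigma\to0$.

## 5. Concluding remarks

On a manifold, the optional Pólya tree spends its splits on the coordinates with the smallest dimension per variable. Neither a lower bound on the prior selection probabilities nor a geometric depth penalty prevents this. Theorem 2 gives a simple remedy. The forced levels may be as sparse as we like, and the modified prior is still an optional Pólya tree, so its posterior is computed by the same recursion.

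Some questions remain. For $\Gamma=1$ in Example 3, we have proved inconsistency for an open dense set of densities, but not for every smooth density that depends on $z_2$. We have not identified the limit of an inconsistent posterior or shown that it is unique. We have also not obtained contraction rates under (4.4), and the constants in Theorem 1 have not been optimized.

## Appendix

We verify (A) and (B) for $Q_0\in\mathcal Q(r)$. Call $B$ a *basis* if $|B|=r(B)=d$.

*Marginal densities.* Fix $G$ and a basis $B$, and let $J$ be the Jacobian determinant of $G^B$. It is analytic and not identically zero. A standard consequence of the Weierstrass preparation theorem and compactness is that $\{|J|\le t\}$ has volume at most $Ct^\omega$ for some $\omega>0$.

Divide $[0,1]^d$ into subcubes whose side is a small multiple of $t$. At a point with $|J|>t$, the smallest singular value of the Jacobian of $G^B$ is at least $ct$. The Jacobian is Lipschitz, so on a subcube containing such a point $G^B$ is injective and $|J|\ge t/2$. For a Borel set $E\subset[0,1]^d$, it follows that

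$$
\operatorname{vol}\{z:G^B(z)\in E\}\le Ct^\omega+Ct^{-d-1}\operatorname{vol}(E).
$$

Optimizing over $t$ gives the bound $C\operatorname{vol}(E)^\zeta$, where $\zeta=\omega/(\omega+d+1)$. Hence $x^B$ has a density $f_B$ under $Q_0$. Taking $E=\{f_B>s\}$ gives $\operatorname{vol}\{f_B>s\}\le Cs^{-1/(1-\zeta)}$, so $f_B\in L^{1+\eta}$ for some $\eta>0$. Every coordinate belongs to a basis, so the one-dimensional marginals also have densities.

*Condition (A).* Let $f_B^*$ be the supremum of the averages of $f_B$ over the dyadic rectangles containing a point. Doob's inequality, applied in each coordinate, gives $\|f_B^*\|_{1+\eta}\le C\|f_B\|_{1+\eta}$. By Hölder's inequality, $\int(f_B^*)^\eta f_B<\infty$. Thus

$$
W(x)=\max\bigl(1,\max_Bf_B^*(x^B)\bigr)
$$

satisfies $\int\log W\,dQ_0<\infty$. For a fixed $G$, this integral is bounded in terms of the supremum of the density of $Z$. If $G$ is affine, each $f_B$ is bounded and $W$ may be taken constant.

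Given a shape $k$, the sets $S_l$ in (4.1) are nested. Start from a maximal independent subset of the smallest, and extend it successively through the larger ones and then to a basis $B$. This is the greedy algorithm [7]. It gives $|B\cap S_l|=r(S_l)$ for all $l$, so $\sum_{j\in B}k_j=\kappa|k|+\Delta(k)$. For a region $A\ni x$ of shape $k$, projection on the coordinates in $B$ yields

$$
Q_0(A)\le f_B^*(x^B)\,2^{-\sum_{j\in B}k_j}\le W(x)\,2^{-\kappa|k|-\Delta(k)} .
$$

Raising one $k_j$ by 1 changes $\Delta$ by $-\kappa$ or $1-\kappa$, so $\Delta$ has the required Lipschitz property.

*Condition (B).* The set $G^S([0,1]^d)$ is compact and subanalytic, of dimension $r(S)$. The uniformization theorem ([3], Theorem 0.1) states that a closed subanalytic set is the image of a real analytic manifold of the same dimension under a proper real analytic map. Here that manifold is compact. The set is therefore covered by finitely many Lipschitz images of $[0,1]^{r(S)}$, and it meets at most $D2^{r(S)l}$ dyadic cubes of side $2^{-l}$, with $D$ depending only on $G$. For a mixture these counts add. When $S$ is densest, $r(S)=\kappa|S|$ and this is (B).
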